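# Convex polynomial reformulations of optimization problems with smooth convex feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a problem with a convex feasible set and nonconvex polynomial constraints is a convex polynomial program in more variables. We answer this for compact feasible sets with nonempty interior and $C^\infty$ boundary, with no assumption on curvature. Such a set is the projection of the solution set of finitely many convex polynomial inequalities if and only if one convex polynomial inequality suffices. This happens if and only if the set is the closure of $\{q<0\}$ for a single polynomial $q$, convex or not. In particular, every compact convex set given by one polynomial constraint that satisfies Lasserre's nondegeneracy condition is the projection of a sublevel set of a convex polynomial, and the KKT conditions carry over. For sets with corners we prove a necessary condition of pseudoconvexity type. Examples show that the reformulation may fail to exist for two constraints, and that neither auxiliary variables nor degrees above two can be avoided.

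**Keywords** Convex feasible set · Convex polynomial · Extended formulation · Pseudoconvexity · KKT conditions

## 1 Introduction

This article takes up a question behind the work of Kabgani et al. (2017) on the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I:=\{1,\dots,m\}.\tag{1}$$

There the feasible set

$$K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i\in I\}$$

is convex, although the functions $g_i$ need not be. For differentiable data and convex $f$, Lasserre (2010) proved that the KKT conditions characterize optimality under Slater's condition and the nondegeneracy condition

$$\nabla g_i(x)\neq0\quad\text{whenever } x\in K,\ g_i(x)=0.\tag{2}$$

Dutta and Lalitha (2013), Martínez-Legaz (2015) and Kabgani et al. (2017) extended this to successively less regular constraints.

In this respect (1) behaves like a convex program, and one wants to know whether it is one in disguise. The answer matters because, as Lasserre (2011) points out, Lagrangian duality and the algorithms built on it depend on the description of $K$. If arbitrary convex functions are allowed, the gauge of $K$ gives an answer, but only an implicit one. We ask instead for convex constraints of the same kind as the given ones. Thus the $g_i$ will be polynomials, and we look for convex polynomials $G_j$ such that

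$$K=\{x\in\mathbb R^n:\ \exists z\in\mathbb R^k,\ G_j(x,z)\le0,\ j=1,\dots,l\}.\tag{3}$$

For the algorithmic interest of convex polynomials, see Slot et al. (2025).

Several related results are known. Convex surfaces can be approximated by algebraic ones (Hammer 1963). Smoothly bounded convex domains have defining functions that are smooth and convex near the boundary (Herbig and McNeal 2012). Polynomials that are positive on a compact convex set can be made convex there by a polynomial multiplier (Kurdyka and Spodzieja 2015). None of these gives an exact description (3).

The closest exact results concern conic lifts. Helton and Nie (2009, 2010) proved that compact convex sets with nonsingular, positively curved algebraic boundary are projections of spectrahedra. Scheiderer (2025) obtained second-order cone representations for all semialgebraic convex bodies with smooth, positively curved boundary. Flat boundary points are one of the gaps singled out by Helton and Nie. They are covered under the algebraic hypothesis of sos-concavity, and in the plane (Scheiderer 2018). Conic lifts do not yield (3), even under positive curvature; see Example 2.

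Our main result, Theorem 3, decides whether (3) exists for every compact convex $K$ with nonempty interior and $C^\infty$ boundary. The dimension is any $n\ge2$, and the set of flat points is unrestricted. A description (3) exists exactly when $K$ is the closure of $\{q<0\}$ for one polynomial $q$, and then $l=1$ is enough. Consequently, a compact convex set given by one polynomial constraint satisfying (2) always has a convex polynomial reformulation. For sets with corners we obtain a necessary condition (Theorem 1) and a sufficient one (Corollary 1), but not a characterization. We give no bounds on $k$ or on the degrees.

The difficulty lies at the flat points. A convex polynomial in (3) has to vanish on a curved copy of the boundary in $\mathbb R^{n+k}$, and at a flat point no curvature is available to pay for this bending. We supply it by a polynomial weight whose logarithm has a large second derivative in all flat directions. The weight is a real algebraic analogue of constructions of Diederich and Fornæss (1978) and Catlin (1987) in several complex variables.

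Section 2 collects preliminaries. Necessary conditions are derived in Sect. 3, and the convex polynomial is constructed in Sect. 4. Section 5 contains the characterization, its consequences for KKT conditions, and three examples.

## 2 Preliminaries

Throughout, $n\ge2$ and $\pi$ is the projection onto the first $n$ coordinates. We write $co$, $int$, $bd$ and $cl$ for convex hull, interior, boundary and closure. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1** A *convex polynomial lift* of a set $K\subseteq\mathbb R^n$ is a family $G_1,\dots,G_l$ of polynomials, convex on all of $\mathbb R^n\times\mathbb R^k$, for which (3) holds. No constraint qualification is required.

For a polynomial $p$, the set of its *regular zeros* is

$$Reg(p):=\{x\in\mathbb R^n:p(x)=0,\ \nabla p(x)\ne0\}.$$

We use the following facts, for which we refer to Bochnak et al. (1998).

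- **(F1)** Semialgebraic sets admit semialgebraic selections. Semialgebraic functions are analytic off a set of lower dimension, and everywhere if they are $C^\infty$. A semialgebraic function of $s>0$ has a Puiseux expansion at $0$, and so is $O(s^{-b})$ for some $b$.
- **(F2)** Let $p$ be irreducible with $Reg(p)\neq\emptyset$. A polynomial vanishing on a nonempty open subset of $Reg(p)$ is divisible by $p$. The other zeros of $p$ form a set of dimension at most $n-2$. Hence $p$ does not change sign on a connected open set that misses $Reg(p)$.
- **(F3)** Let $Z$ be a real algebraic set of dimension $d$, and let $f_1,\dots,f_r$ generate the ideal of all polynomials vanishing on $Z$. Off a subset of dimension less than $d$, the set $Z$ is a $d$-dimensional manifold with tangent space $\bigcap_j\nabla f_j(x)^\perp$.

We also need a special case of the theorem of Schmüdgen (1991): a polynomial that is positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.

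**Definition 2** A *smooth body* is a compact convex semialgebraic set $K$ with nonempty interior whose boundary $S:=bd\,K$ is a $C^\infty$ hypersurface.

Let $K$ be a smooth body, translated so that $0\in int\,K$, and let $\gamma$ be its gauge. Then $\gamma$ is convex and, by (F1), analytic away from $0$. If $S$ contained a segment, $\gamma$ would equal $1$ on a whole line. So $S$ contains no segment, and

$$\langle\nabla\gamma(x),y-x\rangle<0\qquad(x,y\in S,\ x\ne y).\tag{4}$$

Since $S$ is a connected analytic hypersurface, the polynomials vanishing on it are the multiples of one irreducible polynomial $p$. We call $p$ the *boundary polynomial* of $K$. The set $S\cap Reg(p)$ is dense in $S$.

The following penalty lemma will be used twice.

**Lemma 1** *Let $Y$ be compact and semialgebraic, and let $\phi:Y\to[0,\infty)$ and $J:Y\times(0,\infty)\to\mathbb R$ be continuous and semialgebraic. Suppose that, for all small $s$, we have $J(\cdot,s)>1/s$ on the zero set of $\phi$. Then for every large integer $b$ and all small $s$,*

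$$J(y,s)+s^{-b}\phi(y)>1/s\qquad(y\in Y).$$

*Proof* For small $s$, the set $\{y:J(y,s)\le1/s\}$ is compact and $\phi$ is positive on it. Let $\mu(s)$ be the maximum of $(1/s-J)/\phi$ on this set, with $\mu(s)=0$ if the set is empty. The function $\mu$ is semialgebraic. By (F1), $\mu(s)<s^{-b}$ for large $b$ and small $s$. □

## 3 Necessary conditions

The obstructions in this section come from the fact that a real polynomial of odd degree has a real root.

**Lemma 2** *Let $p$ be irreducible and let $M$ be a nonempty open subset of $Reg(p)$. Let $Z\subseteq\mathbb R^n\times\mathbb R^k$ be a real algebraic set that contains exactly one point over each $x\in M$. Then $Reg(p)\subseteq cl\,\pi(Z)$.*

*Proof* Shrink $M$ so that it is connected and semialgebraic, and so that the point $(x,z(x))$ of $Z$ depends analytically on $x\in M$. By (F2), the fraction field $\mathbb F$ of $\mathbb R[x]/(p)$ embeds in the fraction field of the ring of analytic functions on $M$. The functions $z_j$ are algebraic over $\mathbb F$.

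Choose a primitive element $\theta=\sum_jc_jz_j$ with $c_j\in\mathbb R$. Let $P\in\mathbb F[T]$ be its monic minimal polynomial, and write $z_j=R_j(\theta)$ with $R_j\in\mathbb F[T]$. Then $P$ divides $\sum_jc_jR_j(T)-T$. It also divides $q(x,R(T))$ for each of the finitely many polynomials $q$ defining $Z$.

There is a polynomial $\Delta$, not divisible by $p$, with the following property. At every $x\in Reg(p)$ with $\Delta(x)\neq0$, these divisibility relations can be evaluated, and the resulting real polynomial $P_x$ has simple roots. For such $x$, distinct real roots $\tau$ of $P_x$ give distinct points $(x,R_x(\tau))$ of $Z$.

If in addition $x\in M$, then $\theta(x)$ is a real root of $P_x$, and it is the only one. So $\deg P$ is odd. Hence $P_x$ has a real root for every $x\in Reg(p)$ with $\Delta(x)\ne0$. These points are dense in $Reg(p)$ by (F2). □

Convexity of $K$ gives $\langle\nabla g_i(\bar x),y-\bar x\rangle\le0$ for every active constraint and every $y\in K$; compare Kabgani et al. (2017, Theorem 1). A convex polynomial lift forces this inequality to hold far outside $K$.

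**Theorem 1** *Let $K\subseteq\mathbb R^n$ have a convex polynomial lift. Let $p$ be irreducible, and suppose that $K$ and $\{p\le0\}$ coincide near a point $\bar x\in Reg(p)$. Then*

$$\langle\nabla p(\bar x),y-\bar x\rangle\le0\qquad\forall y\in Reg(p).\tag{5}$$

*Moreover, $p$ is pseudoconvex at $\bar x$: if $\langle\nabla p(\bar x),y-\bar x\rangle\ge0$, then $p(y)\ge p(\bar x)$.*

*Proof* Let $M$ be a small open semialgebraic neighbourhood of $\bar x$ in $Reg(p)$. For $x\in M$, convexity of $K$ gives

$$K\subseteq H_x:=\{y:\langle\nabla p(x),y-x\rangle\le0\}.$$

Consider sets $L=\{(x,z):G_j(x,z)\le0\ \forall j\}$, with convex polynomials $G_j$, such that $\pi(L)\subseteq K$ and $\pi(L)$ contains a nonempty open subset $M'$ of $M$. Choose one with the least number $k$ of auxiliary variables.

Suppose that the fibres of $L$ over some nonempty open subset of $M'$ all contain more than one point. Fibres are convex, so on each of them some coordinate $z_j$ takes a rational value. By Baire's theorem and semialgebraicity, one index $j$ and one rational value serve for all $x$ in a nonempty open set. Fixing $z_j$ at that value lowers $k$, which is a contradiction.

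After shrinking $M'$, we may therefore assume that the fibre over each $x\in M'$ is a single point $(x,z(x))$. We may also assume that the set $A$ of active indices at this point does not depend on $x$. The convex set $L_A:=\{G_j\le0,\ j\in A\}$ coincides with $L$ near $(x,z(x))$. So its fibre over $x$ is again a single point, and $\pi(L_A)\subseteq H_x$.

Lemma 2, applied to $Z=\{G_j=0,\ j\in A\}\subseteq L_A$, gives $Reg(p)\subseteq H_x$ for all $x\in M'$. Letting $M$ shrink to $\bar x$ proves (5).

By (5) and (F2), $p$ does not change sign on the open half-space $\mathbb R^n\setminus H_{\bar x}$. It takes positive values there near $\bar x$, so it is nonnegative on the closure of that half-space. □

A lift with only one inequality also excludes regular zeros inside $K$.

**Proposition 1** *If a smooth body $K$ has a lift by one convex polynomial $G$, then its boundary polynomial satisfies $Reg(p)\subseteq S$.*

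*Proof* Take the number $k$ of auxiliary variables minimal. A nonempty convex real algebraic set is an affine subspace. If $G\ge0$, then $K$ would be an affine subspace, so $G$ takes a negative value.

Put $Z:=\{G=0,\ \nabla_zG=0\}$. At a point $(x,z)\in Z$ we have $\nabla_xG\neq0$, and the gradient inequality shows that $\nabla_xG$ is normal to $K$ at $x$. Hence $\pi(Z)\subseteq S$.

For $x\in S$ we have $G(x,\cdot)\ge0$, since otherwise $x\in int\,K$. So the fibre of $Z$ over $x$ is the zero set of $G(x,\cdot)$, a nonempty affine subspace. If it contained a line, the convex function $G$ would be constant along all parallel lines, and $k$ could be lowered. Thus the fibre is a point, and Lemma 2 gives $Reg(p)\subseteq S$. □

## 4 Construction of a convex polynomial

This section proves the converse of Proposition 1.

**Assumption 1** In this section, $K$ is a smooth body with $0\in int\,K$, and its boundary polynomial satisfies $Reg(p)\subseteq S$.

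**Theorem 2** *Under Assumption 1, there are a strictly convex coercive polynomial $G$ on some $\mathbb R^N$ and an analytic map $z:S\to\mathbb R^{N-n}$ such that $K=\pi(\{G\le0\})$ and*

$$G(x,z(x))=0,\qquad\nabla G(x,z(x))=(\nabla\gamma(x),0)\qquad(x\in S).\tag{6}$$

We first construct the graph $X$ of $z$. We then find a polynomial that satisfies (6) and is convex near $X$, and finally make it convex everywhere.

### 4.1 An algebraic model of the boundary

**Lemma 3** *There is a vector-valued polynomial map $\delta$ on some $\mathbb R^N$ such that $X:=\delta^{-1}(0)$ and $e:=\|\delta\|^2$ have the following properties.*

1. *$X$ is the graph of an analytic map $z:S\to\mathbb R^{N-n}$, and $\ker\delta'(w)$ is the tangent space of $X$ at each $w\in X$.*
2. *The leading form of $e$ is positive definite.*
3. *For every $j$ there is a polynomial $\gamma_j$ on $\mathbb R^N$ with $\gamma\circ\pi-\gamma_j=O(\mathrm{dist}(\cdot,X)^j)$ near $X$.*

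*Proof* Following Artin and Mazur (1965), we pass to the normalization $\tilde V$ of the complex hypersurface $V=\{p=0\}$. It is an affine variety defined over $\mathbb R$. Choose its coordinates $y$ so that the normalization map is $\pi$, and let $\psi$ be a vector of real generators of its ideal.

We use three standard properties of the finite map $\pi:\tilde V\to V$:

- It is an isomorphism over the nonsingular points of $V$.
- The points over $x\in V$ correspond bijectively to the irreducible analytic branches of $V$ at $x$.
- At a point corresponding to a nonsingular branch, $\tilde V$ is nonsingular and is mapped locally biholomorphically onto that branch.

At each $x\in S$, the complexification of $S$ is a nonsingular branch invariant under conjugation. We thus obtain an analytic section $x\mapsto y(x)$ over $S$. Its image $Y$ is a compact manifold of nonsingular real points of $\tilde V$.

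Conversely, every nonsingular real point of $\tilde V$ lies in $Y$. Indeed, near such a point the real points of $\tilde V$ form an $(n-1)$-manifold, and a dense part of this manifold lies over $Reg(p)$. That part is contained in $Y$ by Assumption 1, and $Y$ is closed.

For $x\in\mathbb R^n$ put

$$F_x(y,\lambda):=(\psi(y),\ \lambda\pi(y)-x).$$

Let $A(y)$ be the Jacobian of $F_x$ at $(y,1)$, which does not depend on $x$, and put $\Delta:=\det(A^TA)$. For $y\in Y$ the matrix $A(y)$ is injective, because $\pi(y)$ is transversal to $S$. If $y$ is any real point of $\tilde V$ with $A(y)$ injective, then $\dim\ker\psi'(y)\le n-1$. So $y$ is nonsingular and belongs to $Y$.

It follows that the real algebraic set $\{(y,u):\psi(y)=0,\ u\Delta(y)=1\}$ is the graph of $1/\Delta$ over $Y$, and is compact. By Schmüdgen's theorem there are $r>0$ and a polynomial vector $\sigma(y,u)$ with $r^2-\|y\|^2-u^2=\|\sigma\|^2$ on this set. Put $w=(y,u,t)$ and

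$$\delta(w):=\big(\psi(y),\ u\Delta(y)-1,\ t-\sigma(y,u),\ (\|w\|^2-r^2)^d\big).$$

The last component vanishes wherever the others do, so property 1 holds. Property 2 holds when $d$ is large.

For property 3, let $w=(y,u,t)$ be near $X$, and put $x=\pi(w)$ and $\varrho=\mathrm{dist}(w,X)$. The point $\zeta^*:=(y(x/\gamma(x)),\gamma(x))$ solves $F_x(\zeta^*)=0$. Define polynomial functions of $w$ by

$$\zeta_0:=(y,1),\qquad\zeta_{j+1}:=\zeta_j-B\,F_x(\zeta_j),\qquad B:=u\,\mathrm{adj}\big(A(y)^TA(y)\big)A(y)^T.$$

We have $\zeta_0-\zeta^*=O(\varrho)$. Since $BA(y)=u\Delta(y)\,\mathrm{Id}$, we also have $BF_x'(\zeta)=\mathrm{Id}+O(\varrho)$ whenever $\zeta-\zeta_0=O(\varrho)$. By induction, $\zeta_j-\zeta^*=O(\varrho^{j+1})$. The last coordinate of $\zeta_j$ is the required polynomial. □

By property 1, $e$ is comparable to $\mathrm{dist}(\cdot,X)^2$ near $X$.

### 4.2 A weight for the flat directions

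The flat directions of $S$ form the compact semialgebraic set

$$\mathcal F:=\{(x,v):\ x\in S,\ \|v\|=1,\ \langle\nabla\gamma(x),v\rangle=0,\ \nabla^2\gamma(x)v=0\}.$$

**Definition 3** A *weight* is a finite, possibly empty, product

$$\Phi(x,s)=\prod_j\big(s^{b_j}+h_j(x)\big),$$

where the $b_j$ are positive integers and the $h_j$ are sums of squares of polynomials. With $D_v$ denoting differentiation in $x$ along $v$, we put, for $s>0$,

$$J_\Phi(x,v,s):=D_v^2\log\Phi-4(D_v\log\Phi)^2-4\,(s\,\partial_sD_v\log\Phi)^2.$$

This is a quadratic form in $v$ whose coefficients are rational in $(x,s)$.

**Lemma 4** *There is a weight $\Phi$ such that $J_\Phi>1/s$ on $\mathcal F$ for all small $s$.*

*Proof* We prove this for every compact semialgebraic set $\mathcal F'\subseteq\mathcal F$, by induction on the dimension $d$ of its projection $\Gamma'$ to $S$. If $\mathcal F'$ is empty, take $\Phi=1$.

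Otherwise let $f_1,\dots,f_r$ generate the ideal of polynomials vanishing on $\Gamma'$, and put

$$h:=\sum_jf_j^2,\qquad\phi(x,v):=\sum_j\langle\nabla f_j(x),v\rangle^2,\qquad\mathcal F'':=\mathcal F'\cap\{\phi=0\}.$$

We claim that the projection of $\mathcal F''$ has dimension less than $d$. Suppose not. By (F1) and (F3), it contains a $d$-dimensional analytic manifold $M$ carrying an analytic vector field $v$ such that $(x,v(x))\in\mathcal F''$ and $v(x)$ is tangent to $M$. This is impossible for $d=0$, since $\|v\|=1$. For $d\ge1$, an integral curve of $v$ is a nonconstant curve in $S$ along which $\nabla\gamma$ is constant. This contradicts (4), and the claim follows.

By induction there is a weight $\Psi$ that works on $\mathcal F''$. Lemma 1 gives an integer $b\ge1$ with $J_\Psi+s^{-b}\phi>1/s$ on $\mathcal F'$ for small $s$. Put $\Phi:=\Psi\cdot(s^b+h)$.

At points of $\Gamma'$ we have $h=0$, $\nabla h=0$ and $D_v^2h=2\phi$. So at these points, for every $s>0$,

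$$D_v\log(s^b+h)=0,\qquad D_v^2\log(s^b+h)=2s^{-b}\phi.$$

Therefore $J_\Phi=J_\Psi+2s^{-b}\phi>1/s$ on $\mathcal F'$. □

### 4.3 Convexity near the model

**Lemma 5** *There are a polynomial $G_0$ satisfying (6) and an integer $\nu\ge1$ such that $\nabla^2G_0\succeq c\,e^\nu\,\mathrm{Id}$ on a neighbourhood of $X$.*

*Proof* In this proof, primes on scalar functions denote derivatives along a line $w+\tau\xi$ in $\mathbb R^N$. We write $x=\pi(w)$ and $v=\pi(\xi)$.

Put $\beta:=\gamma-1$, $\omega:=1+\epsilon\|x\|^2$ and $\rho:=\beta+\beta^2\omega$. Then

$$\rho''=(1+2\beta\omega)\gamma''+2\omega\beta'^2+4\beta\beta'\omega'+2\epsilon\beta^2\|v\|^2,$$

and $4|\beta\beta'\omega'|\le\beta'^2+16\epsilon^2\|x\|^2\beta^2\|v\|^2$. Fix $\epsilon$ small, and a thin compact shell $\Omega=\{|\beta|\le\beta_0\}$. On $\Omega$ we get

$$\rho''\ge\tfrac12\gamma''+\beta'^2+\epsilon\beta^2\|v\|^2.$$

So $\rho''\ge0$ there, and for unit $v$ it can vanish only when $(x,v)\in\mathcal F$.

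Let $\Phi$ be the weight of Lemma 4. By Lemma 1 and homogeneity in $v$, there is an integer $a\ge1$ such that

$$J_\Phi(x,v,s)+s^{-a}\rho''\ge\|v\|^2/s\qquad(x\in\Omega,\ v\in\mathbb R^n,\ s\text{ small}).\tag{7}$$

Define the polynomial

$$E(w):=e(w)^{a+1}\,\Phi(x,e(w)).$$

Let $w\notin X$ be close to $X$. Put $\varphi(x,s):=\log(s^{a+1}\Phi(x,s))$, $\kappa:=s\,\partial_s\varphi$ and $L:=e'/e$. All functions of $s$ are evaluated at $s=e(w)$. From the form of $\Phi$,

$$2\le\kappa\le a+1+\sum_jb_j,\qquad s\,\partial_s\kappa\ge0.$$

The chain rule gives

$$\frac{E''}{E}=D_v^2\varphi+2L\,D_v\kappa+(s\,\partial_s\kappa)L^2+\kappa\Big(\frac{e''}{e}-L^2\Big)+(D_v\varphi+\kappa L)^2.$$

Since $\kappa^2-\kappa\ge\kappa^2/2$, it follows that

$$\begin{aligned}\frac{E''}{E}&\ge D_v^2\varphi+\kappa\frac{e''}{e}+\frac{\kappa^2L^2}{2}-2\kappa|L|\big(|D_v\varphi|+|D_v\kappa|\big)\\&\ge D_v^2\varphi-4(D_v\varphi)^2-4(D_v\kappa)^2+\kappa\frac{e''}{e}\;=\;J_\Phi+\kappa\frac{e''}{e}.\end{aligned}\tag{8}$$

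Near $X$ we have three further estimates:

$$E\le e^a,\qquad e''\ge2\|\delta'(w)\xi\|^2-C\sqrt e\,\|\xi\|^2,\qquad\|v\|^2+\|\delta'(w)\xi\|^2\ge c\|\xi\|^2.$$

The last one holds because $X$ is a graph and $\ker\delta'$ is its tangent space. Combining them with (7) and (8), we find that on a small neighbourhood of $X$, off $X$,

$$\rho''+E''\ge E\Big(e^{-a}\rho''+J_\Phi+\kappa\frac{e''}{e}\Big)\ge\frac Ee\Big(\|v\|^2+\|\delta'(w)\xi\|^2-C\sqrt e\,\|\xi\|^2\Big)\ge c\,\frac Ee\,\|\xi\|^2.$$

We have $E/e\ge e^\nu$ with $\nu:=a+\sum_jb_j$. So $\rho\circ\pi+E$ satisfies the required Hessian bound off $X$, and on $X$ by continuity. It also satisfies (6), because $E$ and $\beta^2\omega$ vanish to second order on $X$.

Finally, replace $\gamma\circ\pi$ in the formula for $\rho$ by the polynomial $\gamma_{2\nu+3}$ of Lemma 3. This changes $\rho\circ\pi+E$ by an analytic function that vanishes to order $2\nu+3$ on $X$. The Hessian of that function is $O(e^{\nu+1/2})$, so the resulting polynomial $G_0$ keeps both properties. □

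### 4.4 Convexity on the whole space

The first step of the next proof is an extension argument in the spirit of Ghomi (2001). The last step multiplies by a high power of $\|w\|^2$, much as in Kurdyka and Spodzieja (2015).

**Lemma 6** *There is a polynomial $P$ such that $G:=G_0+e^{\nu+1}P$ is convex and coercive on $\mathbb R^N$, with positive definite Hessian off $X$.*

*Proof* **Step 1: a smooth convex extension.** Let

$$T_y(w):=G_0(y)+\langle\nabla G_0(y),w-y\rangle.$$

The sets $U_\alpha:=\{e\le\alpha\}$ are compact and shrink to $X$ as $\alpha\downarrow0$. For small $\alpha$,

$$T_y(w)<G_0(w)\qquad(y,w\in U_\alpha,\ y\ne w).\tag{9}$$

For pairs closer than a small fixed distance, this follows from Lemma 5, because $X$ contains no segment. For the remaining pairs it holds on $X\times X$ by (4) and (6), and so holds nearby by compactness.

Fix such an $\alpha$, and let $\Sigma:=\{\alpha/4\le e\le\alpha\}$. The Hessian of $G_0$ is positive definite near $\Sigma$. Together with (9), this gives $\mu>0$ such that

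$$Q_y(w):=T_y(w)+\mu\|w-y\|^2\le G_0(w)\qquad(y\in\Sigma,\ w\in U_\alpha).$$

The function

$$F:=\max\Big\{\max_{y\in U_\alpha}T_y,\ \max_{y\in\Sigma}Q_y\Big\}$$

is convex on $\mathbb R^N$ and equals $G_0$ on $U_\alpha$.

At every $w$ with $e(w)\ge\alpha/4$, this maximum is attained by some $Q_y$. For $w\in\Sigma$, take $y=w$. For $w\notin U_\alpha$ and $y\in U_\alpha$, choose $y'\in[y,w]$ with $e(y')=\alpha$. By (9), the affine function $T_{y'}-T_y$ is nonpositive at $y$ and nonnegative at $y'$, and it is zero if $y'=y$. Hence $T_y(w)\le T_{y'}(w)\le Q_{y'}(w)$.

It follows that $F-\mu\|\cdot\|^2$ has a supporting affine function at each point of $\{e>\alpha/4\}$, so it is locally convex there. A sufficiently fine mollification $\tilde F$ of $F$ therefore has Hessian at least $2\mu\,\mathrm{Id}$ on $\{e\ge\alpha/2\}$. It is also as close as we wish to $G_0$ in the $C^2$ norm on $\{\alpha/2\le e\le3\alpha/4\}$.

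Glue $G_0$ to $\tilde F$ with a fixed smooth cutoff across this last set. We obtain a $C^\infty$ function $F_1$ on $\mathbb R^N$ that equals $G_0$ near $X$ and has positive definite Hessian off $X$.

**Step 2: approximation on a ball.** Choose $r_1<r_2$ with $X\subseteq\{\|w\|<r_1\}$. On the ball $\|w\|\le r_2$ we have $\nabla^2F_1\succeq c\,e^\nu\mathrm{Id}$. On this ball also $\|\nabla e\|^2\le Ce$, so every $C^2$ function $\chi$ satisfies

$$\|\nabla^2(e^{\nu+1}\chi)\|\le C\,e^\nu\big(|\chi|+\|\nabla\chi\|+\|\nabla^2\chi\|\big).\tag{10}$$

The function $(F_1-G_0)/e^{\nu+1}$ is smooth, because its numerator vanishes near $X$. Approximate it on the ball, in the $C^2$ norm, by a polynomial $P_1$. By (10), the polynomial $G_1:=G_0+e^{\nu+1}P_1$ satisfies $\nabla^2G_1\succeq c\,e^\nu\mathrm{Id}$ on the ball, with a smaller $c$.

**Step 3: the exterior of the ball.** For an integer $j\ge2$ put

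$$R_j:=e^{\nu+1}\,(\|w\|/r_2)^{2j}.$$

By (10), $\|\nabla^2R_j\|\le\epsilon_je^\nu$ on $\|w\|\le r_1$, where $\epsilon_j\to0$.

Now let $\|w\|\ge r_1$, and put $\theta:=(\nu+1)\log e$ and $\eta:=\log\|w\|^2$. The leading form of $e$ is positive definite and $e$ has no zeros in this region. So along a line with unit direction, $|\theta'|\le C/\|w\|$ and $|\theta''|\le C/\|w\|^2$. Hence

$$\frac{R_j''}{R_j}=\theta''+j\Big(\frac2{\|w\|^2}-\eta'^2\Big)+(\theta'+j\eta')^2\ge\theta''+\frac{2j}{\|w\|^2}-\frac{\theta'^2}{j-1}\ge\frac{2j-C}{\|w\|^2}.$$

For large $j$, the Hessian of $R_j$ is therefore positive definite on $\|w\|\ge r_1$. On $\|w\|\ge r_2$ it is at least $cj(\|w\|/r_2)^{2j-2}\mathrm{Id}$, which exceeds $(\|\nabla^2G_1\|+1)\mathrm{Id}$ when $j$ is large. Thus $G:=G_1+R_j$ has the stated properties. □

*Proof of Theorem 2* The polynomial $G$ of Lemma 6 has the same value and gradient on $X$ as $G_0$, so (6) holds. It is strictly convex because $X$ contains no segment.

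The set $\{G\le0\}$ contains $co\,X$, whose projection is $co\,S=K$. Conversely, suppose $G(w)\le0$. The gradient inequality and (6) give $\langle\nabla\gamma(x),\pi(w)-x\rangle\le0$ for every $x\in S$. Hence $\pi(w)\in K$. □

## 5 Characterization and KKT conditions

### 5.1 Smooth feasible sets

**Theorem 3** *Let $K$ be a smooth body with boundary polynomial $p$. The following are equivalent.*

- (a) *$K$ has a lift by one convex polynomial.*
- (b) *$K=cl\{q<0\}$ for some polynomial $q$.*
- (c) *$Reg(p)\subseteq bd\,K$.*

*If $K$ is the feasible set of (1) and the $g_i$ are polynomials, these conditions are also equivalent to the following.*

- (d) *$K$ has a convex polynomial lift with any finite number of inequalities.*

*Proof* Proposition 1 and Theorem 2 show that (a) and (c) are equivalent.

Assume (c). By (F2), $p$ does not change sign on either of the connected sets $int\,K$ and $\mathbb R^n\setminus K$. It does change sign across $S\cap Reg(p)$. So (b) holds with $q=p$ or $q=-p$.

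Assume (b). Then $q\le0$ on $K$ and $q\ge0$ off $K$, so $p$ divides $q$ to an odd power. Therefore $q$ takes both signs near each point of a dense subset of $Reg(p)$. These points lie in $S$, and (c) follows.

Clearly (a) implies (d). Finally, assume (d), with $K$ given by polynomials $g_i$. Near each point of $S\cap Reg(p)$, the set $K$ coincides with $\{p\le0\}$ or with $\{-p\le0\}$. By Theorem 1, $Reg(p)$ lies in the supporting half-space of $K$ at each such point. These points are dense in $S$, so $Reg(p)\subseteq K$.

Some $g_i$ changes sign across $S$ at a generic point, so $p$ divides this $g_i$ to an odd power. Then $g_i$ takes positive values arbitrarily near every point of $Reg(p)$. Hence $Reg(p)$ misses $int\,K$, which proves (c). □

*Remark 1* A compact set $\{G\le0\}$, with $G$ a convex polynomial that takes a negative value, is itself a smooth body satisfying (b). So all smooth bodies satisfying (b) are projections of spectrahedra if and only if all these sublevel sets are. For such bodies, the curvature gap of Helton and Nie (2009) is thus reduced to the case of one convex polynomial. We do not settle that case.

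### 5.2 KKT conditions and duality

Theorem 2 can be applied to the constraints of (1) one at a time.

**Corollary 1** *Suppose that (1) satisfies Slater's condition and that each $g_i$ is a polynomial of one of two kinds:*

- *$g_i$ is convex; or*
- *$\{g_i\le0\}$ is compact and convex, and $\nabla g_i\ne0$ at every zero of $g_i$.*

*Then there are convex polynomials $G_i(x,z_i)$, $i\in I$, that form a lift of $K$ and satisfy Slater's condition. Every $\bar x\in K$ has a feasible lift $(\bar x,\bar z)$ with the same active constraints, at which*

$$\nabla G_i(\bar x,\bar z_i)=(c_i\nabla g_i(\bar x),0),\qquad c_i>0,$$

*for every active $i$. If $f:\mathbb R^n\to\mathbb R$ is convex and bounded below on $K$, then*

$$\inf_{x\in K}f(x)=\max_{\lambda\ge0}\ \inf_{x,z}\Big(f(x)+\sum_{i\in I}\lambda_iG_i(x,z_i)\Big).$$

*Proof* If $g_i$ is convex, take $G_i=g_i$. Otherwise $K_i:=\{g_i\le0\}$ is a smooth body equal to $cl\{g_i<0\}$. By Theorem 3 it satisfies Assumption 1 after a translation, and we take $G_i$ from Theorem 2.

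By strict convexity, $G_i$ takes a negative value. So the convex function $\min_{z_i}G_i(\cdot,z_i)$ is negative on $int\,K_i=\{g_i<0\}$. This gives Slater's condition, and a strictly feasible $\bar z_i$ for each inactive $i$. For active $i$, use (6). The last formula is Lagrangian duality for convex programs. □

Under these hypotheses, the KKT multipliers of (1) are those of the lifted convex program, up to the factors $c_i$. In particular, for one polynomial constraint with compact feasible set, the theorem of Lasserre (2010) is the classical convex KKT theorem in a larger space.

### 5.3 Examples

*Example 1* The first example in Kabgani et al. (2017), taken from Lasserre (2010), is

$$K=\{x\in\mathbb R^2:\ 1-x_1x_2\le0,\ x_1,x_2\ge0\}.$$

Take $p=1-x_1x_2$, $\bar x=(1,1)$ and $y=(-1,-1)\in Reg(p)$. Then $\langle\nabla p(\bar x),y-\bar x\rangle=4$, so (5) fails. Hence $K$ has no convex polynomial lift. Neither does any set that coincides with $K$ near $\bar x$, such as $K\cap\{x_1+x_2\le3\}$.

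*Example 2* Let $g_1=x_2^2+(x_1^2-1)^2-\frac14$ and $g_2=-x_1$. On $K$ we have $x_1\ge1/\sqrt2$, and $\nabla^2g_1$ is positive definite in that half-plane. So $K$ is a positively curved smooth body, and Slater's condition and (2) hold.

The polynomial $g_1$ is irreducible and has regular zeros with $x_1<0$. By Theorem 3, $K$ has no convex polynomial lift, although it has a second-order cone lift by Scheiderer (2025). Thus the conclusion for one constraint does not extend to two.

*Example 3* Let $g=(1+x_1^6)(1+x_2^6)-2$ and $K=\{g\le0\}$. The set $K$ lies in $[-1,1]^2$, where $\log(1+x_1^6)+\log(1+x_2^6)$ is convex, so $K$ is convex. Condition (2) holds. By Corollary 1, $K$ has a lift by one convex polynomial.

*Auxiliary variables are needed.* The polynomial $g$ is irreducible, by Eisenstein's criterion at $x_1-1$. In a lift with $k=0$, some nonzero $G_j$ would vanish on an arc of $S$, and so be divisible by $g$. Its leading form would be convex and divisible by $x_1^6x_2^6$. A convex form of degree at least two is nonnegative, and if it vanishes on both axes it is zero. This is a contradiction.

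*No system of convex quadratics is a lift.* Suppose one is. Restrict it to the affine hull of its solution set, and delete the constraints that vanish identically there. Slater's condition then holds.

Near the flat point $(0,-1)$, the boundary is the graph of an analytic function $\phi(t)=-1+t^6/3+O(t^{12})$. For small $t>0$, choose lifts $w(t)$ of $(t,\phi(t))$ that are semialgebraic in $t$ and have a constant active set. The point $w(s)$ minimizes $x_2-\phi'(s)x_1$ over the lifted set. For each active quadratic $G_j$, both $w(s)$ and $w(t)$ are zeros, so

$$-\langle\nabla G_j(w(s)),w(t)-w(s)\rangle=\tfrac12\langle\nabla^2G_j\,(w(t)-w(s)),\,w(t)-w(s)\rangle.$$

The KKT conditions at $w(s)$ therefore give

$$\phi(t)-\phi(s)-\phi'(s)(t-s)=\sum_i\lambda_i(s)\,(u_i(t)-u_i(s))^2,$$

with $\lambda_i(s)\ge0$ and finitely many nonconstant semialgebraic functions $u_i$.

By (F1), $u_i(t)=\text{const}+a_it^{k_i}(1+o(1))$ with $a_i\neq0$ and $k_i\ne0$. Put $t=\tau s$ and divide by $s^6$. Taking $\tau=2$ shows that each $\lambda_i(s)s^{2k_i-6}$ is bounded. Letting $s\downarrow0$ along a suitable sequence, and dropping zero terms, we get

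$$\tau^6-6\tau+5=\sum_ic_i(\tau^{k_i}-1)^2\qquad(\tau>0),\quad c_i>0.$$

If $k_i/2$ is not among the exponents, then $\tau^{k_i}$ has a negative coefficient on the right, so $k_i=1$. Hence every $k_i$ is a power of $2$. But the largest one must satisfy $2k_i=6$, a contradiction.
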